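# Heavy-tailed mixing times from Gibbs starts in the low-temperature SK model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider rate-one-per-site heat-bath dynamics for the zero-field Gaussian Sherrington–Kirkpatrick model at a fixed inverse temperature $\beta>1$. The mixing time from a typical Gibbs configuration is known to be subexponential in the number $n$ of spins. We prove that its Gibbs mean, and every positive Gibbs moment, is exponentially large. So is the integrated spin autocorrelation time at equilibrium. More precisely, for every $\theta>0$ and every sufficiently small fixed $h>0$, the starting states with mixing time above $e^{hn}$ have Gibbs mass between $e^{-\theta hn}$ and $e^{-c_\beta h^2n}$. All statements hold with probability tending to one over the disorder. The lower bounds extend to i.i.d. couplings with mean zero, variance one and a finite third absolute moment.

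## 1 Introduction

Below the critical temperature, the equilibration time of the Sherrington–Kirkpatrick (SK) model depends strongly on the initial state. From a typical Gibbs configuration it is subexponential [12]. From the worst configuration it is exponential when the temperature is low enough [19]. One might expect the slow starts to carry so little Gibbs weight that equilibrium averages do not see them.

We show that this expectation fails at every fixed $\beta>1$. There are traps whose extensive barriers exceed their free-energy deficits by any prescribed factor. On the exponential scale, the Gibbs tail of the mixing time is therefore heavier than any power law.

### 1.1 Model and main theorem

Let $\Omega=\{-1,1\}^n$, let $J_{ij}$, $i<j$, be independent standard Gaussians, and put
$$\pi(\sigma)\propto\exp\Big(\frac{\beta}{\sqrt n}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big),\qquad R(\sigma,\tau)=\frac{\sigma\cdot\tau}{n}.$$
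Each spin is resampled at rate one from its conditional law under $\pi$. Write $P_t$ for the semigroup. The mixing time from a fixed state and the equilibrium spin autocorrelation are
$$T(\sigma)=\inf\{t:\|P_t(\sigma,\cdot)-\pi\|_{TV}\le\tfrac14\},\qquad A_n(t)=\sum_{\sigma,\tau}\pi(\sigma)P_t(\sigma,\tau)R(\sigma,\tau).$$
"With high probability" means with probability tending to one as $n\to\infty$, all other parameters being fixed.

**Theorem 1 (Tail of the Gibbs-start mixing time).** *Fix $\beta>1$. There is $c_\beta>0$, and for every $\theta>0$ there is $h_0=h_0(\beta,\theta)>0$, such that for each fixed $h\in(0,h_0)$, with high probability,*
$$e^{-\theta hn}\le\pi\{\sigma:T(\sigma)>e^{hn}\}\le e^{-c_\beta h^2n},\qquad e^{-\theta hn}\le A_n(e^{hn})\le e^{-c_\beta h^2n}.$$
*Both lower bounds also hold when the $J_{ij}$ are i.i.d. from a fixed law with mean zero, variance one and a finite third absolute moment.*

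**Corollary 2 (Exponential equilibrium averages).** *For every $\beta>1$ and $r>0$ there is $c>0$ such that, for any of these coupling laws, with high probability,*
$$\sum_\sigma\pi(\sigma)T(\sigma)^r\ge e^{cn},\qquad\int_0^\infty A_n(t)\,dt\ge e^{cn}.$$

*Proof.* Take $\theta=\min(r,1)/2$ and a fixed $h<h_0$. The sum is at least $e^{(r-\theta)hn}$. Reversibility makes $A_n$ nonnegative and nonincreasing, so the integral is at least $e^{(1-\theta)hn}$. ∎

These averages are taken within one typical sample of the disorder. We do not determine the exact order of the tail exponent, which the theorem places between $c_\beta h^2$ and $o(h)$ as $h\downarrow0$.

### 1.2 Earlier mixing results and proof ingredients

The worst-start mixing time is of order $\log n$ for $\beta<1$ [14] and is $n^{2/3+o(1)}$ at $\beta=1$ [15]. For $\beta>1$, the physics literature predicts relaxation times of order $\exp(n^{1/3})$ [18, 3].

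Sellke [19] proved an exponential worst-start bound for sufficiently large $\beta$. He suggested that the prediction might survive for a uniform or Gibbs initialization. Earlier exponential bounds of Ben Arous and Jagannath [2] apply to models with a free-energy barrier in the two-replica overlap. For every $\beta>1$, the papers [12, 13] place $T(\sigma)$ between $\exp(n^{1/10000})$ and $\exp(n^{1-1/40000000})$ for Gibbs-typical $\sigma$.

Corollary 2 shows that the typical-start upper bound does not extend to any positive moment, or to the integrated autocorrelation time. It also implies an exponential worst-start bound for all $\beta>1$. A worst-start bound alone would not give the corollary, since it does not compare the weight of a trap with its depth. Heavy-tailed trapping times are the postulate of Bouchaud's trap model [4]. Theorem 1 derives a heavy tail for the SK dynamics itself, with traps weighted by their Gibbs mass.

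Our starting point is [12]. We use its Gaussian-query proposal, its flow estimate, and its observation that the disorder is strongly log-concave given a Gibbs spin. Section 3 adapts its smoothing argument to exponentially rare sets. The equilibrium inputs are Lopatto's description of the Parisi measure [11] and the generalized TAP formula of Chen, Panchenko and Subag [6].

We also need violations of ultrametricity to have exponentially small Gibbs mass. Panchenko [17] proved asymptotic ultrametricity under the Ghirlanda–Guerra identities, and Franz, Parisi and Virasoro [9] predicted an extensive cost for violating it. Section 4 proves the version used here. That proof combines the stochastic-control calculation for the Parisi equation [1, 7] with Föllmer's entropy estimate [8].

### 1.3 How the proof finds heavy traps

A nearly optimal output of a matrix-query algorithm must follow the Parisi diffusion. This remains true after conditioning on an event of probability $e^{-o(n)}$. Two such diffusions agree up to sign until they branch, and gain no further overlap afterward. Reverse comparison transfers this tree structure to the Gibbs measure. Section 5 then constructs Gaussian fields whose covariance approximates any continuous increasing function of the overlap.

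Section 6 splits off a small independent part of the disorder and divides it into low-overlap and high-overlap components. After the low component is revealed, call a configuration *light* if an overlap shell around it typically has small weight. The other configurations form too few clusters to account for the response of the free energy to a $p$-spin perturbation. Gaussian comparison and convexity then show that the light configurations carry nearly the full free energy.

The high component is almost uncorrelated between a configuration and its shell. It can therefore raise the weight of a configuration while leaving the shell light, and this produces the trap. Section 7 proves the flow estimate for the upper bounds, and Section 8 converts both estimates to statements about the dynamics.

## 2 Notation and equilibrium inputs

Fix $\beta>1$. Constants may depend on $\beta$. Write $\langle v,w\rangle_n=v\cdot w/n$ and $|v|_n^2=\langle v,v\rangle_n$.

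Let $W$ be the GOE matrix with off-diagonal entries $J_{ij}/\sqrt n$ and independent $N(0,2/n)$ diagonal entries. Let $G$ be the vector of its standard Gaussian drivers, with law $\gamma$. Put
$$H(b)=\tfrac12b^{\mathsf T}Wb,\qquad F(G)=\log\sum_\sigma e^{\beta H(\sigma)}.$$
The diagonal does not affect $\pi=\pi_G$. With high probability, $\|W\|\le3$ and $F(G)=np_\beta+o(n)$, where $p_\beta$ is given by the Parisi formula [20]. We use Gaussian concentration [10] freely, along with the elementary bound
$$\rho(E)\ge\tfrac12\quad\Longrightarrow\quad\nu(E)\ge\tfrac14e^{-2\mathrm{KL}(\rho\|\nu)}.\tag{1}$$

### 2.1 The Parisi diffusion

By [11, Theorem 1.1], the Parisi measure $\mu$ satisfies
$$\operatorname{supp}\mu=[0,q],\qquad 0<q<1,\qquad m:=\mu(\{q\})\in(0,1).$$
Put $\alpha(t)=\beta\mu([0,t])$, which is positive for $t>0$. Let
$$\Phi_t=-\tfrac12(\Phi_{xx}+\alpha\Phi_x^2),\qquad\Phi(1,x)=\beta^{-1}\log(2\cosh\beta x).$$
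Then $p_\beta/\beta=\Phi(0,0)-\frac12\int_0^1t\alpha(t)\,dt$.

The Parisi diffusion solves $dX_t=\alpha(t)\Phi_x(t,X_t)\,dt+dB_t$ with $X_0=0$. Set $M_t=\Phi_x(t,X_t)$ and $a_t=\Phi_{xx}(t,X_t)$. By [11, Proposition 2.1 and Lemmas 2.5–2.6], the spatial derivatives of $\Phi$ are bounded and continuous, $0<\Phi_{xx}\le\beta$, and
$$dM=a\,dB,\qquad da=-\alpha a^2dt+\Phi_{xxx}\,dB,\qquad \mathbb EM_t^2=t,\ \ \mathbb Ea_t^2=1\quad(0\le t\le q).\tag{2}$$

We need two consequences. The derivative of $\mathbb Ea_t^2$ is $\mathbb E[\Phi_{xxx}^2-2\alpha a_t^3]$. It vanishes before $q$, and $\alpha$ jumps upward at $q$. Hence
$$\mathbb EM_t^2<t\quad\text{for $t$ slightly larger than $q$}.\tag{3}$$
Also, $a_t\exp(\int_0^t\alpha a)$ is a martingale, $a_1=\beta\operatorname{sech}^2(\beta X_1)$, and the drift of $X$ is bounded. Starting the diffusion from $(t,x)$ therefore gives
$$C^{-1}e^{-2\beta|x|}\le\Phi_{xx}(t,x)\le Ce^{-2\beta|x|}.\tag{4}$$

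### 2.2 Free-energy inputs

For an even polynomial $\xi(r)=\sum_{p\ge2}\beta_p^2r^p$, let $\mathcal P(\xi)$ be the limiting pressure of the model with covariance $n\xi(R)$. Its Parisi measure $\mu_\xi$ is unique [1], and hence depends continuously on the coefficients. Moreover, $\partial_{\beta_p}\mathcal P=\beta_p(1-\int r^pd\mu_\xi)$ by [16]. Thus, for a fixed polynomial $k$ of this form and $\beta^2-2s\le\beta_1^2\le\beta^2$,
$$\mathcal P(\tfrac12\beta_1^2r^2+sk)-\mathcal P(\tfrac12\beta_1^2r^2)=\frac s2\Big(k(1)-\int k\,d\mu\Big)+o(s)\qquad(s\downarrow0).\tag{5}$$

Put $\Lambda(t,z)=\inf_x(\Phi(t,x)-zx)$, a continuous function on $[0,1]\times[-1,1]$. For $b\in[-1,1]^n$ define
$$\mathcal T(b)=\frac{H(b)}n+\frac1n\sum_i\Lambda(|b|_n^2,b_i)-\frac12\int_{|b|_n^2}^1t\alpha(t)\,dt.$$
On $\|W\|\le3$, this function has a modulus of continuity in $|\cdot|_n$ that does not depend on $n$.

Let $B_N(b,\eta)$ consist of the $N$-tuples of configurations whose overlaps with $b$ and with each other are within $\eta$ of $|b|_n^2$. Theorems 1 and 2 of [6] provide a function $\mathcal T_*\le\mathcal T$ with the following properties.

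* Given $\varepsilon>0$, take $\eta$ small enough and $N$ large enough. Then, with high probability, for all $b$,
$$\Big|\frac1{Nn}\log\pi^{\otimes N}(B_N(b,\eta))+p_\beta-\beta\mathcal T_*(b)\Big|\le\varepsilon.\tag{6}$$
* For each $t\in[0,q]$, the maximum of $\beta\mathcal T_*(b)$ over $|b|_n^2=t$ tends to $p_\beta$ in probability.

It follows that, for fixed $t\in[0,q]$, $N$ and $\eta$, with high probability,
$$\pi^{\otimes N}\{\text{all mutual overlaps are within $\eta$ of $t$}\}\ge e^{-o(n)}.\tag{7}$$
To see this, apply (6) at a maximizer with a large multiple of $N$ replicas, and divide them into blocks of size $N$.

### 2.3 Inputs from the typical-start theorem

A *query algorithm* uses auxiliary randomness independent of $G$, chooses vectors $u$ adaptively, and observes $Wu$. Write $\mathcal Q_G(S,S')$ for the stationary heat-bath flow from $S$ to $S'$. We take three results from [12].

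**(A)** [12, Proposition 5] Some query algorithm with at most $n^{1/3}$ queries outputs a configuration whose joint law with $G$ has relative entropy $o(n)$ with respect to $\gamma(dG)\pi_G(\sigma)$.

**(B)** [12, Proposition 7 and equation (15)] With high probability there is $\mathcal C\subset\Omega$ with $\pi(\mathcal C)=1-o(1)$ such that, for every $U\subset\mathcal C$,
$$\mathcal Q_G(U,\mathcal C\setminus U)\ge e^{-o(n)}\min\{\pi(U),\pi(\mathcal C\setminus U)\}.$$

**(C)** [12, Lemma 8] Let $0<y<1/3$. If $\mathcal Q_G(S,S^c)\ge B$ whenever $y\le\pi(S)\le1-y$, then
$$\sum_\sigma\pi(\sigma)\|P_t(\sigma,\cdot)-\pi\|_{TV}\le\frac{2n}{B\sqrt t}+2y.$$

## 3 Smoothing and reverse comparison for rare sets

Call a pair *orthogonal* if its overlap is $r_n$, where $r_n=0$ for even $n$ and $r_n=1/n$ for odd $n$. Let $\mathcal X$ be either $\Omega$ or the set of orthogonal pairs, and let $j=1$ or $2$ accordingly. Signed permutations of the sites preserve $\gamma$ and act transitively on $\mathcal X$.

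On pairs $(G,x)$ with $x\in\mathcal X$, define the subprobability $\mathsf P(dG,x)=\gamma(dG)\pi_G^{\otimes j}(x)$. For a probability law $\mathsf A$, put
$$D(\mathsf A)=\mathbb E_{\mathsf A}\log\frac{d\mathsf A}{d\mathsf P}\ge0.$$
Let $\mathsf S$ keep $x$ and replace $G$ by $G^\circ=\sqrt{1-\delta}\,G+\sqrt\delta\,\widetilde G$, where $\widetilde G$ is an independent standard Gaussian vector.

**Lemma 3 (Reverse comparison).** *Let $\varepsilon,\delta\in(0,1)$. Suppose that $D(\mathsf A),D(\mathsf Q)\le\varepsilon n$ and that $\mathsf Q$ is invariant under signed permutations. Then*
$$\mathrm{KL}(\mathsf A\|\mathsf S^2\mathsf Q)\le C(\delta+\varepsilon/\delta)n.$$

*Proof.* The negative log density of $\mathsf P(\cdot\mid x)$ is $\frac12\|G\|^2+jF(G)$ plus an affine function. Since $F$ is convex, this law is strongly log-concave. It satisfies $W_2^2\le2\,\mathrm{KL}$, where $W_2$ is the quadratic transport distance [12, Section 5.1].

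By invariance, the $x$-marginal of $\mathsf Q$ is uniform, and $\mathrm{KL}(\mathsf Q(\cdot\mid x)\|\mathsf P(\cdot\mid x))\le\varepsilon n$ for every $x$. The triangle inequality gives
$$W_2^2(\mathsf A(\cdot\mid x),\mathsf Q(\cdot\mid x))\le4\,\mathrm{KL}(\mathsf A(\cdot\mid x)\|\mathsf P(\cdot\mid x))+4\varepsilon n.$$
After smoothing, the relative entropy between two laws is at most their original $W_2^2$ divided by $2\delta$. The chain rule therefore yields $\mathrm{KL}(\mathsf{SA}\|\mathsf{SQ})\le4\varepsilon n/\delta$.

The smoothing kernel is reversible for $\gamma$. Compare the law of $(G,G^\circ,x)$ generated from $\mathsf A$ with the law obtained by sampling $(G^\circ,x)$ from $\mathsf{SQ}$ and smoothing again to get $G$. Contraction of relative entropy gives
$$\mathrm{KL}(\mathsf A\|\mathsf S^2\mathsf Q)\le\mathrm{KL}(\mathsf{SA}\|\mathsf{SQ})+D(\mathsf A)-D(\mathsf{SA})+\mathbb E\log\frac{\pi_G^{\otimes j}(x)}{\pi_{G^\circ}^{\otimes j}(x)}.$$

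It remains to bound the last term. Rescaling $G$ changes each energy by at most $\delta n\|W\|$. The added noise is centered and independent of $(G,x)$, and by Jensen's inequality it raises the mean of $F$ by at most $\beta^2\delta n/4$. Finally, $\mathbb E_{\mathsf A}\|W\|\le C$, because the disorder marginal of $\mathsf A$ has relative entropy at most $n$. The last term is thus at most $C\delta n$. ∎

## 4 Ultrametricity on the exponential scale

Call a triple of vectors *$\eta$-admissible* if, in every ordering,
$$|\langle b^1,b^2\rangle_n|\le q+\eta,\qquad|\langle b^2,b^3\rangle_n|\ge\min\{|\langle b^1,b^2\rangle_n|,|\langle b^1,b^3\rangle_n|\}-\eta.$$
We prove admissibility first for outputs of query algorithms, and then for Gibbs samples.

### 4.1 Rigidity of nearly optimal query outputs

**Proposition 4.** *Fix $\eta>0$ and a sequence $\varepsilon_n\to0$. Let a query algorithm with at most $n^{2/5}$ queries output $b^1,b^2,b^3\in[-1,1]^n$. Let $E$ be the event that $\mathcal T(b^j)\ge p_\beta/\beta-\varepsilon_n$ for each $j$ and the triple is not $\eta$-admissible. Then $\limsup n^{-1}\log\mathbb P(E)<0$.*

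*Proof.* Suppose that $\mathbb P(E)=e^{-o(n)}$ along a subsequence.

**Gaussian coordinates.** Query the three outputs as well, and orthonormalize. After adding dummy queries, we have a fixed number $K\le n^{2/5}+3$ of directions $u_k$, orthonormal for $\langle\cdot,\cdot\rangle_n$.

Gaussian conditioning, as in [12, Section 4.1], provides standard Gaussian vectors $g_k$ and variables $d_k\sim N(0,2/n)$ with
$$\langle u_k,Wu_k\rangle_n=d_k,\qquad\langle u_l,Wu_k\rangle_n=\langle u_l,g_k\rangle_n\quad(l>k).$$
These variables and the auxiliary randomness are mutually independent. The direction $u_k$ is determined by the auxiliary randomness and $(g_l,d_l)_{l<k}$.

Write $b^j=\sum_kc_k^ju_k$. At a cost $(3n)^{3K}=e^{o(n)}$, restrict $E$ so that all coefficients are within $1/n$ of their values at one outcome in $E$. From now on $c^j_k$ denotes these deterministic values. This changes the identities below by $o(1)$.

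Realize the $g_k$ as the unit-time increments of an $n$-dimensional Brownian motion $Z$. Add the auxiliary randomness and all $d_k$ to its filtration at time zero, and call the result $\mathcal F_t$. Let $\widetilde{\mathbb E}$ be expectation conditional on $E$. Girsanov's theorem and the entropy estimate of [8] give, under the conditioned law,
$$dZ_t=d\widetilde Z_t+\psi_t\,dt,\qquad\widetilde{\mathbb E}\int_0^K\|\psi_t\|^2dt\le2\log\frac1{\mathbb P(E)}=o(n),$$
where $\widetilde Z$ is an $\mathcal F_t$-Brownian motion.

**The control inequality.** Fix one output and omit its index. Put
$$\tau(t)=\int_0^tc_{\lceil r\rceil}^2dr,\qquad B_t=\int_0^tc_{\lceil r\rceil}d\widetilde Z_r,\qquad N_t=\sum_{k\le\lceil t\rceil}c_ku_k,\qquad U_t=\widetilde{\mathbb E}[b\mid\mathcal F_t].$$
The energy is
$$\frac{H(b)}n=\Big\langle\sum_kc_kg_k,b\Big\rangle_n-\sum_{l\le k}c_kc_l\langle g_k,u_l\rangle_n+\frac12\sum_kc_k^2d_k+o(1).$$
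Let $\Xi=\sum_{l\le k}\langle g_k,u_l\rangle_n^2+\frac12\sum_kd_k^2$. The second and third terms are $O(\sqrt\Xi)$. Before conditioning, $n\Xi$ is chi-squared with $O(K^2)=o(n)$ degrees of freedom. Its exponential moment shows that $\widetilde{\mathbb E}\Xi=o(1)$. Cauchy–Schwarz removes the drift $\psi$ from the first term, since $\sum c_k^2\le1$. Hence
$$\widetilde{\mathbb E}H(b)/n=\widetilde{\mathbb E}\langle B_K,b\rangle_n+o(1).$$

Set $Y_t=B_t+\int_0^t\alpha(\tau)U\,d\tau$, and apply scalar functions coordinatewise. Itô's formula and the definition of $U$ give
$$\widetilde{\mathbb E}\frac1n\sum_i\Phi(\tau(K),Y_{K,i})=\Phi(0,0)+\frac12\int\alpha(\tau)\,\widetilde{\mathbb E}\big[|U|_n^2-|U-\Phi_x(\tau,Y)|_n^2\big]d\tau,$$
$$\widetilde{\mathbb E}\langle b,Y_K\rangle_n=\widetilde{\mathbb E}\langle b,B_K\rangle_n+\int\alpha(\tau)\,\widetilde{\mathbb E}|U|_n^2\,d\tau.$$
Use $Y_{K,i}$ as the test point in the definition of $\Lambda$. This yields
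$$\widetilde{\mathbb E}\mathcal T(b)\le\frac{p_\beta}\beta-\frac12\int\alpha(\tau)\,\widetilde{\mathbb E}\big[|U-\Phi_x(\tau,Y)|_n^2+|U|_n^2-\tau\big]d\tau+o(1).$$

The vector $N_t$ is $\mathcal F_t$-measurable, so $\langle U_t,N_t\rangle_n=\tau(\lceil t\rceil)+o(1)$. Thus $|U_t|_n^2=|U_t-N_t|_n^2+\tau(\lceil t\rceil)+o(1)$. Near-optimality now forces
$$\int\alpha(\tau)\Big(\widetilde{\mathbb E}|U-\Phi_x(\tau,Y)|_n^2+\widetilde{\mathbb E}|U-N|_n^2+\tau(\lceil t\rceil)-\tau(t)\Big)d\tau(t)=o(1).\tag{8}$$
Since $\alpha$ is positive and nondecreasing on $(0,1]$, the last difference gives $\max_kc_k^2\to0$.

Let $X$ be the Parisi diffusion driven by $B$ with clock $\tau$, and put $M=\Phi_x(\tau,X)$. Gronwall's inequality and (8) give $\sup_t\widetilde{\mathbb E}|X_t-Y_t|_n^2\to0$. Therefore $\Delta(t)=(\widetilde{\mathbb E}|M_t-N_t|_n^2)^{1/2}$ satisfies $\int\alpha(\tau)\Delta^2d\tau\to0$. It also satisfies
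$$\Delta(0)=0,\qquad|\Delta(t)-\Delta(t')|\le C|\tau(t)-\tau(t')|^{1/2}+o(1).$$
Hence $\sup_t\Delta(t)\to0$.

Restore the output indices, and put $\Sigma_{ij}(t)=\int_0^tc^i_{\lceil r\rceil}c^j_{\lceil r\rceil}dr$. We have shown that
$$\widetilde{\mathbb E}\langle M_t^i,M_t^j\rangle_n=\Sigma_{ij}(t)+o(1)\quad\text{uniformly in }t.\tag{9}$$

**The limiting diffusions form a tree.** Each coordinate of $(B^1,B^2,B^3)$ is a centered Gaussian process with independent increments and covariance path $\Sigma$. Reparametrize by $u=\operatorname{tr}\Sigma$, and extend the paths as constants up to $u=3$. They are then uniformly Lipschitz, so a subsequence converges uniformly.

The Gaussian processes converge in law. So do the diffusions, whose drift is bounded and spatially Lipschitz. Keeping the same notation for the scalar limits, (9) becomes $\mathbb E[M_u^iM_u^j]=\Sigma_{ij}(u)$.

Taking $i=j$ and using (3) gives $\Sigma_{ii}(3)\le q$. By (2), the variables $a^i_u=\Phi_{xx}(\Sigma_{ii}(u),X^i_u)$ therefore have second moment one. Differentiating the covariance identity gives
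$$\Sigma_{ij}'(u)=\mathbb E[a_u^ia_u^j]\,\Sigma_{ij}'(u)\quad\text{for almost every }u.$$
At almost every $u$ with $\Sigma_{ij}'(u)\ne0$, we thus have $a^i_u=a^j_u$ almost surely. By (4) and the bounded drift, $|B_u^i|-|B_u^j|$ is then almost surely bounded by a constant. For a centered Gaussian pair this forces $B^i_u=\pm B^j_u$, with a deterministic sign.

Let $u_{ij}$ be the last time at which $B^i_u=\pm B^j_u$ almost surely. By the martingale property, equality holds at all earlier times. We have shown that $\Sigma_{ij}$ is constant afterward. Hence
$$|\Sigma_{ij}(3)|=\Sigma_{ii}(u_{ij})=\Sigma_{jj}(u_{ij}).$$
With $u=\min(u_{12},u_{13})$ we have $u_{23}\ge u$, and so
$$|\Sigma_{23}(3)|\ge\Sigma_{22}(u)=\Sigma_{11}(u)=\min\{|\Sigma_{12}(3)|,|\Sigma_{13}(3)|\}.$$
The limiting Gram matrix is thus $0$-admissible, contrary to the definition of $E$. ∎

### 4.2 From Gibbs triples to query outputs

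**Proposition 5.** *For every $\eta>0$ there is $c>0$ such that, with high probability, the triples that are not $\eta$-admissible have $\pi^{\otimes3}$-mass at most $e^{-cn}$.*

*Proof.* The logarithm of this mass is $O(\sqrt n)$-Lipschitz in $G$. If the assertion fails, then along a subsequence the mass is at least $e^{-\varepsilon n}$ with high probability, where $n^{-1/2}\le\varepsilon=\varepsilon_n\to0$.

Fix such a disorder. Sample $(\sigma^1,\sigma^2,\sigma^3)$ from $\pi^{\otimes3}$ conditioned on inadmissibility. Each marginal has relative entropy at most $\varepsilon n$ with respect to $\pi$. The mutual information satisfies $I(\sigma^i;\sigma^j)\le\varepsilon n$ for $i\ne j$.

**Passing to barycenters.** We use an energy-increment argument. Let $\phi_j(y)$ be the supremum of $\mathbb E|\mathbb E[\sigma^j\mid Y]|_n^2$ over finite-valued observations $Y$ with $I(\sigma^j;Y)\le yn$. This function is nondecreasing and takes values in $[0,1]$. Hence some $y_j=O(\sqrt\varepsilon)$ satisfies $\phi_j(y_j+2\varepsilon)-\phi_j(y_j)\le\sqrt\varepsilon$.

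Choose observations $Y_j$ attaining $\phi_j(y_j)$ to within $\sqrt\varepsilon$. Generate each from $\sigma^j$ with independent randomness, and put $b^j=\mathbb E[\sigma^j\mid Y_j]$. Adding at most $2\varepsilon n$ further information changes this conditional mean by $o(1)$ in mean square.

For $i\ne j$, let $e$ be $\sigma^i$, or $b^i$, or any function of $Y_j$ with $|e|_n\le1$. Revealing $e$ and the sign of $\langle\sigma^j-b^j,e\rangle_n$ adds at most $\varepsilon n+\log2$ information. Therefore, uniformly in these choices,
$$\mathbb E|\langle\sigma^j-b^j,e\rangle_n|=o(1).$$
In particular, $R(\sigma^i,\sigma^j)-\langle b^i,b^j\rangle_n\to0$ in $L^1$.

The conditional law $\rho^j$ of $\sigma^j$ given $Y_j$ has mean relative entropy at most $(y_j+\varepsilon)n$ with respect to $\pi$. By Markov's inequality, we can fix values of the three observations so that $(b^1,b^2,b^3)$ is not $\eta/2$-admissible and
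$$\mathrm{KL}(\rho^j\|\pi)=o(n),\qquad\sup_{|e|_n\le1}\mathbb E_{\rho^j}|\langle\sigma-b^j,e\rangle_n|=o(1).$$
For fixed $N$ and $\eta'$, the second estimate puts $N$ independent samples from $\rho^j$ in $B_N(b^j,\eta')$ with probability $1-o(1)$. By (1) and (6), $\mathcal T(b^j)\ge p_\beta/\beta-o(1)$.

**Producing the barycenters by queries.** Choose the $\rho^j=\rho^j_G$ measurably in $G$; approximation by laws with rational weights suffices. On the exceptional disorder event, set $\rho_G^j=\pi_G$.

Let $\mathsf Q$ be the law in (A), with the algorithm conjugated by a uniform signed permutation. This does not increase its relative entropy. Apply Lemma 3 to $\gamma(dG)\rho^j_G$, with $\delta\to0$ slowly. If $\nu_G$ is the conditional spin law of $\mathsf S^2\mathsf Q$, then $\mathrm{KL}(\rho^j_G\|\nu_G)=o(n)$ for all three $j$ with high probability.

A sample from $\nu_G$ is obtained by running the algorithm on $(1-\delta)G$ plus independent Gaussian noise. This uses at most $n^{1/3}$ queries to $W$.

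Let $N\to\infty$ slowly. Draw $3N$ independent samples from $\nu_G$, and output the averages of three blocks of size $N$. If the blocks were drawn from the $\rho^j$, these averages would be within $o(1)$ of the $b^j$ with probability $1-o(1)$. By (1), the same event has probability at least $e^{-o(n)}$ under $\nu_G$. Continuity of $\mathcal T$ then contradicts Proposition 4. ∎

## 5 Gaussian fields with prescribed overlap covariance

An increasing function of the overlap need not be a covariance on the cube. We now show that it is close to one outside an exponentially small set of pairs.

### 5.1 Construction from witnesses

**Proposition 6.** *Let $k$ be continuous and nondecreasing on $[0,q]$, with $k(0)=0$, and let $\eta>0$. There is $c>0$ such that, with high probability, some map $\varphi$ from $\Omega$ to a Euclidean space satisfies $\|\varphi\|^2\equiv k(q)$ and*
$$|\langle\varphi(\sigma),\varphi(\sigma')\rangle-k(|R(\sigma,\sigma')|\wedge q)|\le\eta$$
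*outside a set of pairs of $\pi^{\otimes2}$-mass at most $e^{-cn}$.*

*Proof.* Choose $0=t_0<\dots<t_L=q$ so that the increments of $k$ are at most $\eta/4$. Then take $N$ large and $\eta'$ small. For $j\ge1$, let $\mathcal W_j(\sigma)$ be the set of $N$-tuples whose overlaps with $\sigma$ and with each other are within $\eta'$ of $t_j$. We call the entries of such a tuple *witnesses*.

**Witnesses are abundant.** The function $\ell(G,\sigma)=n^{-1}\log\pi^{\otimes N}(\mathcal W_j(\sigma))$ is $O(n^{-1/2})$-Lipschitz in $G$. By (7) with $N+1$ replicas, it is at least $-o(1)$ with probability $e^{-o(n)}$ under $\gamma(dG)\pi_G(\sigma)$.

Its conditional law given $\sigma$ does not depend on $\sigma$, by sign symmetry. Strong log-concavity of the disorder given $\sigma$ supplies Gaussian concentration [10]. Hence $\mathbb E\ell=-o(1)$, and for each fixed $y>0$ the event $\ell<-y$ has exponentially small probability. With high probability, all $\sigma$ outside a set of exponentially small Gibbs mass therefore satisfy $\pi^{\otimes N}(\mathcal W_j(\sigma))\ge e^{-yn}$ for every $j$.

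**Their Gram matrix.** Independently for each $\sigma$ and $j$, sample $(\tau^1,\dots,\tau^N)$ from $\pi^{\otimes N}$ conditioned on $\mathcal W_j(\sigma)$. Put
$$\varphi_j(\sigma)=\frac1{Nn}\sum_l\tau^l\otimes\tau^l,\qquad\varphi_0=0.$$

Take independent Gibbs samples $\sigma,\sigma'$. Outside an exponentially unlikely event, they are distinct and both have abundant witnesses. There, the joint law of $\sigma,\sigma'$ and all their witnesses has density at most $e^{2Lyn}$ with respect to a power of $\pi$. For small $y$, Proposition 5 makes every triple among them $\eta'$-admissible, except with exponentially small probability.

Let $\tau$ be a level-$i$ witness of $\sigma$, and $\tau'$ a level-$j$ witness of $\sigma'$. Write $r=|R(\sigma,\sigma')|$ and $r'=|R(\tau,\tau')|$. Two uses of admissibility give each of the inequalities
$$r'\ge\min(t_i,t_j,r)-3\eta',\qquad r\ge\min(t_i,t_j,r')-3\eta'.$$
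For fixed $\tau'$, at most one choice of $\tau$ has $r'>t_i+2\eta'$, because two level-$i$ witnesses of $\sigma$ have overlap at most $t_i+\eta'$. The symmetric statement holds for $t_j$. For all remaining choices, $r'=\min(t_i,t_j,r)+O(\eta')$. Thus
$$\langle\varphi_i(\sigma),\varphi_j(\sigma')\rangle=\min(t_i,t_j,r)^2+O(\eta'+1/N).$$
The same reasoning gives $\langle\varphi_i(\sigma),\varphi_j(\sigma)\rangle=\min(t_i,t_j)^2+O(\eta'+1/N)$.

Fix a choice of witnesses for which these estimates fail on exponentially small mass. Form the orthogonal direct sum
$$\bigoplus_{j=1}^L\Big(\frac{k(t_j)-k(t_{j-1})}{t_j^2-t_{j-1}^2}\Big)^{1/2}(\varphi_j-\varphi_{j-1}).$$
Its Gram kernel approximates the interpolation of $k$ that is linear in $r^2$ between grid points. Rescaling each vector to squared length $k(q)$, with an arbitrary choice at zero, gives $\varphi$. ∎

### 5.2 Comparison of small perturbations

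Let $s>0$ be small. The notation $o_s(1)$ denotes a quantity tending to zero with $s$, in bounds valid for all sufficiently large $n$ at each fixed $s$. Constants may now depend on the fixed kernels, but not on $s$.

Let $\omega$ be the Gibbs measure of $\beta_1H$, where $\beta^2-2s\le\beta_1^2\le\beta^2$. On $\|W\|\le3$ we have $\omega\le e^{Csn}\pi$. Call a set of pairs *negligible* if its $\omega^{\otimes2}$-mass is $O(e^{-ns^{1/4}})$.

Letting $\eta\to0$ slowly with $s$ in Proposition 5, we have $|R|\le q+o_s(1)$ off a negligible set. Conditionally on $W$, we use two kinds of centered Gaussian field.

* A *polynomial field* has covariance $nsk(R)$, with $k$ as in (5).
* A *model field* has variance $nsk(q)$, and covariance $ns\,[k(|R|\wedge q)+o_s(1)]$ off a negligible set. Proposition 6 supplies one for every kernel $k$ considered there.

For a field $Z$, define the weights
$$w_Z(\sigma)=\omega(\sigma)\exp\big(Z(\sigma)-\tfrac12\operatorname{Var}Z(\sigma)\big).$$
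By (5) and concentration, with high probability over $W$, a polynomial field satisfies
$$\frac1{ns}\mathbb E_Z\log w_Z(\Omega)=-\frac12\int k\,d\mu+o_s(1).\tag{10}$$

For independent fields, put $Z_t=\sqrt t\,Z+\sqrt{1-t}\,Z'$ and $w=w_{Z_t}$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb Ef(w)=\frac12\sum_{\sigma,\tau}(\operatorname{Cov}_Z-\operatorname{Cov}_{Z'})(\sigma,\tau)\;\mathbb E\big[w(\sigma)w(\tau)\,\partial_\sigma\partial_\tau f(w)\big].\tag{11}$$
The variance correction in the weights cancels the diagonal first-derivative term. For $f=\log w(A)$, the bracket is minus the product of two copies of the normalized weights on $A$.

Except with probability $e^{-n}$, we have $\max|Z_t|\le C\sqrt s\,n$. If $\omega(A)\ge e^{-C\sqrt sn}$, the normalized weights are then at most $e^{C'\sqrt sn}\omega$. Negligible pairs thus contribute $o(n)$ to (11). We obtain, for $y\ge0$,
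$$\operatorname{Cov}_Z\le\operatorname{Cov}_{Z'}+nsy\ \text{ off a negligible set}\ \Longrightarrow\ \mathbb E\log w_Z(A)\ge\mathbb E\log w_{Z'}(A)-\tfrac12nsy-o(n).\tag{12}$$
This remains true if $\omega$ is multiplied by fixed factors between $e^{-C\sqrt sn}$ and $e^{C\sqrt sn}$. If the covariance inequality holds for all pairs, no lower bound on $\omega(A)$ is needed.

## 6 Traps that are deep relative to their weight

A trap consists of a heavy cap surrounded by a light shell. We first show that light caps are rare, with an exponent linear in their deficit.

**Lemma 7 (Mass of light caps).** *Fix $t\in(0,q)$. For every sufficiently small fixed $s>0$, with high probability, the set*
$$\mathcal R=\big\{\sigma:\pi\{\tau:|R(\sigma,\tau)|>t\}\le e^{-sn}\big\}$$
*has Gibbs mass at most $e^{-msn/32}$.*

*Proof.* Write $\pi(\mathcal R)=e^{-ysn}$. We may assume $y\le1/4$. Take $\beta_1=\beta$ and the polynomial field $Z$ for $k(r)=\frac18(r/q)^p$, where $p$ is even and $(t/q)^p\le m/4$. For $0\le u\le1$, put
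$$f(u)=\frac1{ns}\mathbb E\log w_{\sqrt uZ}(\mathcal R).$$
By (11), $-2f'(u)$ is the expected value of $k(R)$ for two samples from the normalized weights on $\mathcal R$. Thus $f(u)\ge-y-\frac1{16}-o_s(1)$.

Outside the negligible set, the pairs in $\mathcal R^2$ with $|R|>t$ have expected total weight at most
$$\exp\big(-ns(y+1-\tfrac18-o_s(1))\big).$$
Compare this with $w_{\sqrt uZ}(\mathcal R)^2$, using concentration and Markov's inequality. The normalized weight of these pairs tends to zero. Hence in fact $f'(u)\ge-k(t)/2-o(1)$, and (10) gives
$$-y-\frac m{64}-o(1)\le f(1)\le-\frac m{16}+o_s(1).$$
For small $s$ this implies $y\ge m/32$. ∎

**Proposition 8 (Heavy traps).** *For every $\theta\in(0,1)$ there are $0<t_1<t_2<q$ and $h_0>0$ with the following property. For each fixed $h\in(0,h_0)$, with high probability, some $\sigma$ satisfies*
$$\pi\{\tau:R(\sigma,\tau)>t_2\}\ge e^{-\theta hn},\qquad\pi\{\tau:t_1\le R(\sigma,\tau)\le t_2\}\le e^{-3hn}.\tag{13}$$

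*Proof.* **Parameters and fields.** Put $\zeta=10^{-5}\theta m(1-m)^2$. Since $\int(r/q)^pd\mu\to m$, we can choose an even $p$, and then $t_0<q$, such that
$$\int(r/t_0)^p\,d\mu\le m+\zeta.\tag{14}$$
Fix $t_0<t_1<t_2<q$. Let $\chi$ equal zero on $[0,t_0]$, equal one on $[t_1,q]$, and be linear in between. Define
$$k_{\rm lo}(r)=(r\wedge t_2)^2,\qquad k_{\rm hi}(r)=(r^2-t_2^2)_+,\qquad v=q^2-t_2^2,$$
$$V=(2\zeta+\zeta^2)v,\qquad\kappa=\frac{(1-m)^2V}{32},\qquad f_0=-\frac12\int r^2d\mu,\qquad\lambda=e^{ns(f_0-\kappa)}.$$

Take $\beta_1^2=\beta^2-2s$, and let $X$ be the polynomial field for $r^2$. Then $\beta_1H+X$ has the law of $\beta H$. It suffices to prove (13) for
$$\widetilde\pi=w_X/w_X(\Omega).$$

Fix $W$ in the event where Section 5.2 applies to the finitely many kernels below. Take independent model fields $X_{\rm lo}$, $X_{\rm hi}$, $X_{\rm hi}'$ and $Y$, for the kernels $k_{\rm lo}$, $k_{\rm hi}$, $k_{\rm hi}$ and $V\chi$. Let $\mathcal N$ be the union of all the negligible sets involved. Define the shell
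$$S_\sigma=\{\tau:t_1\le|R(\sigma,\tau)|\le t_2,\ (\sigma,\tau)\notin\mathcal N\}.$$
For a field $Z$ independent of $X_{\rm lo}$, write
$$f(A;Z)=\frac1{ns}\mathbb E\big[\log w_{X_{\rm lo}+Z}(A)\mid X_{\rm lo}\big].$$

**Three free energies.** With high probability, $\max|X_{\rm lo}|\le C\sqrt s\,n$ and
$$f(\Omega;X_{\rm hi})=f_0+o_s(1),\tag{15}$$
$$f(\Omega;X_{\rm hi}+Y)\ge f_0-\tfrac12(m+\zeta)V-o_s(1),\tag{16}$$
$$f(\Omega;(1+2\zeta)X_{\rm hi})\le f_0-mV+2\zeta V+o_s(1).\tag{17}$$
Each estimate follows from (10), (12) and concentration in $X_{\rm lo}$. For (15), use $k_{\rm lo}+k_{\rm hi}=r^2$. For (16), use $\chi(r)\le(r/t_0)^p$ and (14).

In (17) the total kernel is $r^2+V'k_{\rm hi}/v$, where $V'=(4\zeta+4\zeta^2)v$ lies in $[2V,4V]$. Choose an even $p'$ with $(t_2/q)^{p'}\le\zeta$. Convexity in $r^2$ gives $k_{\rm hi}(r)/v\ge(r/q)^{p'}-\zeta$ on $[0,q]$. Since $\int(r/q)^{p'}d\mu\ge m$, this proves (17).

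Fix such an $X_{\rm lo}$. Call $\sigma$ *light* if
$$\mathbb P\big(w_{X_{\rm lo}+X_{\rm hi}}(S_\sigma)\le\lambda\mid X_{\rm lo}\big)\ge\tfrac12.$$
Let $L$ be the set of light configurations. It depends only on $W$ and $X_{\rm lo}$.

**The other configurations form few clusters.** Write $Y(\sigma)=\sqrt{nsV}\,\langle g,u(\sigma)\rangle$, with $g$ standard Gaussian and $u(\sigma)$ unit vectors. Since $\chi=1$ on $[t_1,q]$, there is $r_s=o_s(1)$ such that $\|u(\sigma)-u(\tau)\|\le r_s$ whenever $\tau\in S_\sigma$.

Choose a maximal subset $\mathcal M\subset L^c$ whose images under $u$ are $3r_s$-separated. The shells of its members are disjoint. Each has weight above $\lambda$ with conditional probability greater than $1/2$. By (15), the total weight is at most $e^{ns(f_0+o_s(1))}$ with conditional probability at least $3/4$. Taking expectations on this last event gives
$$|\mathcal M|\le4e^{ns(\kappa+o_s(1))}.$$

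On $L^c$, replace $Y(\sigma)$ by its value at a nearest member of $\mathcal M$, measured through $u$. Every covariance changes by at most $ns\,o_s(1)$. By (12) and the usual bound for a Gaussian maximum,
$$f(L^c;X_{\rm hi}+Y)\le f_0-\frac V2+\sqrt{2V\kappa}+o_s(1)=f_0-\frac{mV}2-\frac{(1-m)V}4+o_s(1).$$
This is smaller than the right side of (16) by a fixed positive amount. Both restricted log partition functions concentrate, so $L$ must account for (16):
$$f(L;X_{\rm hi}+Y)\ge f_0-\tfrac12(m+\zeta)V-o_s(1).\tag{18}$$
In particular, $\omega(L)\ge e^{-C\sqrt sn}$.

**The light configurations carry nearly the full free energy.** We have
$$(1+\zeta)^2k_{\rm hi}=k_{\rm hi}+Vk_{\rm hi}/v\le k_{\rm hi}+V\chi.$$
By (12), applied on $L$ with $X_{\rm lo}$ fixed, the lower bound (18) also holds for $f(L;(1+\zeta)X_{\rm hi})$.

The function $z\mapsto f(L;zX_{\rm hi})+z^2v/2$ is convex. Evaluate it at $1$, $1+\zeta$ and $1+2\zeta$, and use (17). For small $s$,
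$$f(L;X_{\rm hi})\ge2f(L;(1+\zeta)X_{\rm hi})-f(\Omega;(1+2\zeta)X_{\rm hi})-\zeta^2v\ge f_0-4\zeta V.\tag{19}$$
The terms of order $V$ have cancelled. The remaining deficit $4\zeta V$ is much smaller than $\kappa$.

**Decoupling a configuration from its shell.** For two weight vectors, define
$$\mathcal J(w^1,w^2)=\log\sum_\sigma\frac{w^1(\sigma)}{\lambda+w^2(S_\sigma)}.$$
First take $w^1=w_{X_{\rm lo}+X_{\rm hi}}$ and $w^2=w_{X_{\rm lo}+X'_{\rm hi}}$. For light $\sigma$, concentration about the median gives
$$\mathbb E\big[\log(\lambda+w^2(S_\sigma))\mid X_{\rm lo}\big]\le\log\lambda+O(\sqrt n).$$
Restrict the sum to $L$, and apply Jensen's inequality with the normalized weights $w^1$ on $L$. Conditional independence and (19) yield
$$\mathbb E\mathcal J(w^1,w^2)\ge ns(\kappa-4\zeta V)-o(n).\tag{20}$$
The exceptional values of $X_{\rm lo}$ contribute $o(n)$, since $\mathbb E\mathcal J^2=O(n^2)$.

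Now interpolate from this pair of fields to $(X,X)$, using (11) on two copies of $\Omega$. Put
$$\nu(\sigma)=\frac{e^{-\mathcal J}w^1(\sigma)}{\lambda+w^2(S_\sigma)},\qquad\rho_\sigma=\frac{w^2\mathbf 1_{S_\sigma}}{\lambda+w^2(S_\sigma)},\qquad\bar\rho=\sum_\sigma\nu(\sigma)\rho_\sigma.$$
The $(1,1)$, $(1,2)$ and $(2,2)$ blocks of the weighted Hessian in (11) are
$$-\nu\otimes\nu,\qquad\nu\otimes\bar\rho-\sum_\sigma\nu(\sigma)\,\delta_\sigma\otimes\rho_\sigma,\qquad2\sum_\sigma\nu(\sigma)\,\rho_\sigma\otimes\rho_\sigma-\bar\rho\otimes\bar\rho.$$
They have bounded total variation. Except with exponentially small probability, they are dominated by $e^{C\sqrt sn}\omega^{\otimes2}$. Negligible pairs can therefore be ignored.

On the other pairs, the covariance difference is $ns\,o_s(1)$ in the diagonal blocks and $ns(k_{\rm hi}+o_s(1))$ in the mixed block. The kernel $k_{\rm hi}$ is nonnegative. It vanishes on $(\sigma,\tau)$ when $\tau\in S_\sigma$, and these pairs support the negative term of the mixed block. The derivative in (11) is thus at least $-ns\,o_s(1)$. By (20) and concentration, with high probability,
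$$\mathcal J(w_X,w_X)\ge ns(\kappa-4\zeta V-o_s(1)).\tag{21}$$

**Extracting the trap.** Let $A=\{\sigma:\widetilde\pi(S_\sigma)\le e^{-ns\kappa/2}\}$. By (10), $\lambda/w_X(\Omega)=e^{-ns(\kappa+o_s(1))}$. Hence
$$e^{\mathcal J(w_X,w_X)}\le e^{ns(\kappa+o_s(1))}\widetilde\pi(A)+e^{ns\kappa/2}.$$
Since $5\zeta V<\kappa/2$, (21) gives $\widetilde\pi(A)\ge e^{-5\zeta Vsn}$ for small $s$.

We remove two sets of much smaller mass. First, $\widetilde\pi\le e^{C\sqrt sn}\omega$, so the configurations with $\widetilde\pi\{\tau:(\sigma,\tau)\in\mathcal N\}>e^{-ns\kappa}$ have mass at most $e^{-ns^{1/4}/2}$. Second, apply Lemma 7 to $\widetilde\pi$ with $t=t_2$ and parameter $s'=192\zeta Vs/m$. Its exceptional set has mass at most $e^{-6\zeta Vsn}$.

Any remaining $\sigma\in A$ satisfies
$$\widetilde\pi\{|R(\sigma,\cdot)|>t_2\}>e^{-s'n},\qquad\widetilde\pi\{t_1\le|R(\sigma,\cdot)|\le t_2\}\le2e^{-ns\kappa/2}.$$
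Set $h=s\kappa/8$. The choice of $\zeta$ gives $s'\le\theta h/2$, and spin-flip symmetry then gives (13). Every sufficiently small $s$ is allowed, and so is every sufficiently small $h$. ∎

## 7 Flow across cuts between rare sets

The next estimate limits the depth of a trap in terms of its weight. It extends (B) to exponentially small sets by applying Lemma 3 to pairs.

**Proposition 9 (Rare-cut flow).** *There is $C_0=C_0(\beta)>3$ such that, for each fixed $\varepsilon\in(0,1/4)$, with high probability,*
$$\mathcal Q_G(S,S^c)\ge e^{-C_0\sqrt\varepsilon\,n}\quad\text{whenever }\min\{\pi(S),\pi(S^c)\}\ge e^{-\varepsilon n}.$$

*Proof.* Call $G$ *good* if $\|W\|\le3$, $F(G)=np_\beta+o(n)$, (B) holds, and (7) holds at $t=0$ for the parameters used below. For good $G$, every one-spin rate lies in $[e^{-C\sqrt n},1]$.

Suppose that, with probability bounded away from zero along a subsequence, $G$ is good and has a violating cut. Let $S(G)$ be the first such cut in a fixed ordering.

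**Orthogonal pairs cross the cut.** Fix $\eta>0$ small in terms of $\varepsilon$. Given $\sigma,\sigma'$ and sufficiently many nearly orthogonal configurations, one of the latter has absolute overlap at most $\eta$ with both, by Bessel's inequality. Thus (7) shows that such configurations $\tau$ have Gibbs mass $e^{-o(n)}$, uniformly in $\sigma,\sigma'$.

If $\sigma\in S$ and $\sigma'\notin S$, then one of $(\sigma,\tau)$ and $(\sigma',\tau)$ crosses the cut. Crossing pairs with $|R|\le\eta$ therefore have mass at least $e^{-2\varepsilon n-o(n)}$.

Flip at most $\eta n$ spins of the second configuration, one at a time, to make the pair orthogonal. For small $\eta$, weights change by a factor at most $e^{\varepsilon n/4}$, and a Hamming ball of this radius has at most $e^{\varepsilon n/4}$ points. If half the mass met the cut during these flips, its flow would be at least $e^{-3\varepsilon n}$, contrary to assumption. Hence the orthogonal crossing pairs have mass at least $e^{-3\varepsilon n}$.

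Let $\mathsf A$ sample $G$ conditioned on the failure event, and then sample from $\pi^{\otimes2}$ conditioned on these pairs. For large $n$, $D(\mathsf A)\le4\varepsilon n$.

**A reference law controlled by flow.** For good $G$ and $\sigma\in\mathcal C$, apply (B) to $U=\{\tau\in\mathcal C:R(\sigma,\tau)>r_n\}$. Every edge from $U$ to $\mathcal C\setminus U$ ends in $L_\sigma=\{\tau\in\mathcal C:R(\sigma,\tau)=r_n\}$. By spin-flip symmetry, both $\mathcal C\setminus U$ and $U\cup L_\sigma$ have mass at least $1/2-o(1)$. It follows that $\pi(L_\sigma)\ge e^{-o(n)}$.

Let $\mathsf Q$ sample a good disorder $G'$, and then sample from $\pi_{G'}^{\otimes2}$ conditioned on the orthogonal pairs in $\mathcal C^2$. Average this law over signed permutations. Then $D(\mathsf Q)=o(n)$, and (B) gives, for every $S$,
$$\mathsf Q(x\text{ crosses }S\mid G')\le e^{o(n)}\mathcal Q_{G'}(S,S^c).\tag{22}$$

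**Comparison.** Take $\delta=\sqrt\varepsilon$. Let $E$ be the event that $G$ is in the failure event and $x$ crosses $S(G)$. Since $\mathsf A(E)=1$, Lemma 3 gives $\mathsf S^2\mathsf Q(E)\ge e^{-C\sqrt\varepsilon n}$.

For the opposite bound, let $G,G'$ be standard Gaussian vectors with correlation $1-\delta$. For good $G$, Gaussian integration gives
$$\mathbb E\big[\pi_{G'}(\sigma)\mathbf 1_{\{G'\text{ good}\}}\mid G\big]\le e^{\beta(1-\delta)H(\sigma)+\beta^2\delta n/2-np_\beta+o(n)}\le e^{C\delta n}\pi_G(\sigma).$$
Sum over the edges leaving $S(G)$, and use the rate bounds and (22). The disorder marginal of $\mathsf Q$ is at most $2\gamma$, so
$$\mathsf S^2\mathsf Q(E)\le e^{(C-C_0)\sqrt\varepsilon n}.$$
The constants $C$ do not depend on $C_0$ or $\varepsilon$. A large $C_0$ gives a contradiction. ∎

## 8 From traps and flows to mixing

*Proof of Theorem 1.* **Lower bounds.** We may assume $\theta<1/4$. Apply Proposition 8 with $\theta/2$. Let $A$ be the cap in (13), let $S$ be the shell, and put $t=e^{hn}$.

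A one-spin flip changes the overlap by $2/n$, so every exit from $A$ enters $S$. The stationary chain jumps into $S$ at rate at most $n\pi(S)$. Therefore
$$\sum_{\tau\in A}\pi(\tau)\,\mathbb P_\tau(\text{exit }A\text{ by time }t)\le nt\,\pi(S)\le e^{-hn}\pi(A).$$
On a subset $A'$ with at least half the mass of $A$, the exit probability is at most $2e^{-hn}$. Spin-flip symmetry gives $\pi(A)\le1/2$. Each $\tau\in A'$ thus has distance at least $1/2-o(1)$ from equilibrium at time $t$, and $T(\tau)>t$.

For such $\tau$, the mean configuration at time $t/2$ has overlap at least $t_2-o(1)$ with the center of the cap. By reversibility,
$$A_n(t)=\sum_\tau\pi(\tau)\Big|\sum_{\tau'}P_{t/2}(\tau,\tau')\,\tau'\Big|_n^2\ge\frac{t_2^2}4\,\pi(A').$$
Since $\pi(A')\ge\frac12e^{-\theta hn/2}$, both lower bounds follow.

**Other coupling laws.** The preceding argument uses only (13), reversibility and spin-flip symmetry. It tolerates factors $e^{o(n)}$ in (13). For each $\sigma$, let $f^1_\sigma$ and $f^2_\sigma$ be the logarithmic margins in the two inequalities of (13), so that the trap event is $\Psi:=\max_\sigma\min(f^1_\sigma,f^2_\sigma)\ge0$. The smooth function
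$$\Psi_K=\frac1K\log\sum_\sigma\big(e^{-Kf_\sigma^1}+e^{-Kf_\sigma^2}\big)^{-1}$$
differs from $\Psi$ by $O(n/K)$.

Each margin is a constant plus a difference of log partition functions. For $j\le3$, the $j$th derivative of $\Psi_K$ in one coupling is therefore $O_K(n^{-j/2})$. Replace the couplings one at a time by Lindeberg's method [5]. The expectation of any function of $\Psi_K/n$ with three bounded derivatives changes by $O_K(n^{-1/2})$. Letting $K\to\infty$ after $n$ shows that $\Psi\ge-o(n)$ with high probability for the new couplings, as required.

**Upper bounds.** Take $h_0\le1$ and $\varepsilon=(h/(2C_0+4))^2$. Proposition 9 and (C) give, with high probability,
$$\sum_\sigma\pi(\sigma)\|P_{e^{hn}}(\sigma,\cdot)-\pi\|_{TV}\le2ne^{-2\sqrt\varepsilon n}+2e^{-\varepsilon n}\le3e^{-\varepsilon n}.$$
By Markov's inequality, $\pi\{T>e^{hn}\}\le12e^{-\varepsilon n}$. Since $\pi$ has mean zero, also $A_n(e^{hn})\le6e^{-\varepsilon n}$. This proves the theorem with $c_\beta=\frac12(2C_0+4)^{-2}$. ∎
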